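# IOTA: Instance-Optimal Translation of Accuracy for Differentially Private Join Workloads

Claude

*Autonomous unpublished manuscript*

## Abstract

An accuracy-aware privacy engine receives queries with an error bound, and should meet that bound at the smallest privacy cost the data allow. For joins, this cost varies by polynomial factors between databases. Earlier mechanisms adapt optimally to the database when there is one join query, or to the workload when the queries are linear.

We present IOTA, which adapts to both. It handles every workload of counts or sums over joins of constant size, under pure differential privacy. At a small constant ε, its maximum error on *every* database without duplicates is within a polylogarithmic factor of the best mechanism that is told that database in advance and need only work on its sub-databases. If the competitor must also handle about 1/ε extra copies of each record and 1/ε new records, IOTA meets any requested accuracy at a polylogarithmic multiple of the competitor's privacy cost. A construction from private information retrieval shows that sub-databases alone cannot be the benchmark at all privacy levels, even for two tables. The results are information-theoretic.

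## 1 Introduction

Analysts who explore sensitive data usually know what error they can tolerate, but not what privacy parameter produces it. The APEx system of Ge, He, Ilyas and Machanavajjhala [1] therefore accepts a workload and an accuracy bound, and looks for a cheap differentially private mechanism that meets the bound. APEx exploits two sources of savings. Its strategy mechanism uses correlations among the queries, and its multi-poking mechanism stops early when the data are favorable.

APEx handles one table, and lists joins and further data-dependent translations as future work. These two directions are closely tied. A tuple that could join with a million others may join with five in the actual database. A thousand queries over the join may also be almost redundant on that database, although they are unrelated on others.

### 1.1 The Challenge and The Problem

For linear queries, factorization mechanisms are nearly optimal for every workload in the worst case over databases [2, 3]. For a single join query, there are mechanisms that are nearly optimal on every database [4, 5]. For many join queries, the known bounds depend on summary statistics such as join size and sensitivity [6, 7], and can exceed the optimum for a given workload by a polynomial factor.

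Combining the two kinds of adaptivity is difficult because the best strategy depends on which records are present, and that is the secret. Fitting a strategy to a private approximation of the data is also unsafe. One spurious tuple in the approximation may join with every real tuple.

We want one mechanism that can:

- answer an arbitrary workload of join aggregates;
- compete, on each database, with mechanisms designed for that database;
- meet a requested error bound and charge only the privacy loss it needed.

Appendix C compares this goal with earlier work.

### 1.2 Contributions and Solution Overview

- We prove instance optimality for all join workloads of constant degree, both at a fixed budget (Theorems 1 and 2) and at a fixed accuracy (Theorem 3).
- We measure the hardness of a database by a factorization norm that involves only its own records. The key step shows that the easy databases near any point have few distinguishable answers, even though their unions may be hard (Theorem 5).
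- We turn this bound into a mechanism that privately selects short signatures of the database at increasing distance scales (Theorem 7).
- We show two limits (Theorem 11). Bounded degree is necessary. For small ε, optimality against sub-databases fails by more than any polylogarithmic factor.

The mechanisms take exponential time, and we have not optimized the logarithmic factors. Optimality holds for each submitted workload. Successive workloads are charged by composition.

### 1.3 Organization

Sections 2 and 3 define the model and benchmarks. Section 4 presents IOTA and its guarantees. Sections 5 and 6 cover the translator and the privacy analysis. Section 7 gives lower bounds, Section 8 treats join counts, and Section 9 concludes. Appendix A contains the remaining proofs, and Appendix B states the known theorems we use.

## 2 Preliminaries and Background

Let $[N]$ be the set of possible records of all tables. A database is a vector $x\in\mathbb N^N$ of size $|x|=\|x\|_1$. Distances between databases are in $\ell_1$, and neighbors are at distance 1. Inequalities between vectors, and the minimum $x\wedge x'$, are coordinatewise. The input has size at most a public bound $n$, which may be very loose.

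A mechanism $M$ is $(\varepsilon,\delta)$-differentially private (DP) if
$$\Pr[M(x)\in O]\le e^\varepsilon\Pr[M(x')\in O]+\delta$$
for all neighbors $x,x'$ and all events $O$. It is $\varepsilon$-DP if $\delta=0$.

For a matrix $A$, the norm $\gamma_2(A)$ is the minimum, over factorizations $A=PQ$, of the largest Euclidean row norm of $P$ times the largest Euclidean column norm of $Q$. It is at least $\max_{ij}|A_{ij}|$.

## 3 Queries and Accuracy

### 3.1 Join Workloads

A COUNT or SUM over a join of at most $d$ tables, with self-joins and arbitrary predicates, is a polynomial of degree at most $d$ in $x$. We allow any polynomial workload $q:\mathbb R^N\to\mathbb R^L$ of that degree, and write
$$q(x)=q(0)+\sum_{r=1}^d T_r(x,\dots,x)$$
with each $T_r$ symmetric and $r$-linear. The workload is *multilinear* if no monomial repeats a variable. On databases without duplicates, every workload can be put in this form. Subgraph counts under edge privacy are an example.

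Fix $\beta\le 1/10$ and put $\lambda=\ln(4nNL/\beta)$. Constants in $O(\cdot)$ depend only on $d$. So do $c_d$, which is sufficiently small, and $C_d$, which is sufficiently large.

### 3.2 Accuracy Measure and Benchmarks

The error of an answer $y$ is $\|y-q(x)\|_\infty$. The iceberg and top-$k$ guarantees of [1] follow by post-processing an answer with error $\alpha/2$. Our optimality claims concern the numerical workload.

**Definition.** An *$(\varepsilon,\alpha)$-competitor* for a set $U$ of databases is a mechanism defined only on $U$ that is $(\varepsilon,\delta)$-DP there with $\delta=\varepsilon$, and has error at most $\alpha$ with probability at least $2/3$ on each member. Let $\mathrm{opt}_\varepsilon(U)$ be the infimum of such $\alpha$.

This covers mechanisms with data-dependent loss. Replacing every output whose ex-post loss exceeds $\varepsilon$ by a failure symbol gives a $(0,\varepsilon)$-DP mechanism.

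We use three sets:
$$\begin{aligned}
\mathrm{Sub}(x)&=\{z:z\le x\},\\
\mathrm{Rep}_\varepsilon(x)&=\{z:\operatorname{supp}z\subseteq\operatorname{supp}x,\ z_j\le x_j+1/\varepsilon\ \text{for all }j,\ |z|\le|x|+1/\varepsilon\},\\
\mathrm{Add}_\varepsilon(x)&=\{z:z\ge x,\ |z|\le|x|+1/\varepsilon\}.
\end{aligned}$$
A competitor for any of them may be designed with full knowledge of $x$.

## 4 IOTA Overview

**Algorithm 1: IOTA**$(q,\alpha,\beta,x)$

1. For $\rho=2^{\lfloor\log_2n\rfloor},\dots,2,1$:
   - If $\varepsilon_\rho+\lambda/\rho$ exceeds the remaining budget, deny the query. Otherwise charge this amount.
   - Compute $y=\mathrm{SIG}(q,\rho,x)$.
   - Let $s$ be the smaller of $2\rho$ and the distance from $x$ to $\{z\in\mathbb N^N:\|y-q(z)\|_\infty>\alpha\}$.
   - If $s+\mathrm{Lap}(\rho/\lambda)>\rho$, return $y$ and the total charge.
2. Deny the query.

**Accuracy Translator.** The signature mechanism SIG of Section 5.3 costs $\varepsilon_\rho=O(\lambda^9/\rho)$, and its error adapts to the database. One call to it gives the following two guarantees.

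**Theorem 1 (sets).** *Let $q$ be multilinear and $1/n\le\varepsilon\le c_d$. There is an $\varepsilon$-DP mechanism that, on every input $x\in\{0,1\}^N$, has with probability at least $1-\beta$ error*
$$O(\lambda^{16d^2}\varepsilon^{-d})\cdot\mathrm{opt}_\varepsilon(\mathrm{Sub}(x)).$$

**Theorem 2 (multisets).** *Let $1/n\le\varepsilon\le c_d$. There is an $\varepsilon$-DP mechanism that, on every input $x$, has with probability at least $1-\beta$ error*
$$O(\lambda^{9d+7})\cdot\mathrm{opt}_\varepsilon(\mathrm{Rep}_\varepsilon(x)).$$

**Privacy Analyzer.** Algorithm 1 doubles its spending until an answer passes a private test. It charges only for the steps that ran, against the owner's budget $B\le1$.

**Theorem 3 (privacy cost).** *On every input, Algorithm 1 returns an answer with error above $\alpha$ with probability at most $\beta$.*

*Suppose that $1/n\le\varepsilon\le c_d$, that an $(\varepsilon,\alpha)$-competitor for $\mathrm{Rep}_\varepsilon(x)\cup\mathrm{Add}_\varepsilon(x)$ exists, and that at least $C_d\lambda^{23}\varepsilon$ of the budget remains. Then, with probability at least $1-\beta$, the algorithm answers and charges at most $C_d\lambda^{23}\varepsilon$.*

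The algorithm is not given $\varepsilon$, and the exponent 23 does not depend on the number of tables joined.

## 5 Accuracy Translator

### 5.1 Hardness of a Database

Throughout, $\rho$ is a power of two. Define
$$\mathcal N_\rho(x)=\{z\in\mathbb N^N:\ z_j\le\rho\lceil x_j/\rho\rceil\text{ for all }j,\ |z|\le|x|+\rho\}.$$
In particular, $\mathcal N_1(x)=\mathrm{Sub}(x)$. Fixing all but one argument of $T_r$ leaves an $L\times N$ matrix. Put
$$\|T_r\|_{x,\rho}=\max\gamma_2\big(T_r(\cdot,h^2,\dots,h^r)\operatorname{diag}(u)\big),\qquad \Gamma_\rho(q,x)=\sum_{r=1}^d\|T_r\|_{x,\rho},$$
where the maximum is over $u,h^2,\dots,h^r\in\mathcal N_\rho(x)$ with $\|u\|_\infty\le\rho$. Records absent from $x$ play no role.

**Lemma 4.** *Let $w\le x$, and let $k$ be a power of two. Then:*

*(a) $\Gamma_\rho(q,w)\le\Gamma_\rho(q,x)$.*

*(b) $\|q(x)-q(w)\|_\infty\le d\,\Gamma_\rho(q,x)\,|x-w|/\rho$.*

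*(c) $\sqrt{k/2}\;\Gamma_\rho(q,x)\le\Gamma_{k\rho}(q,x)\le k^d\,\Gamma_\rho(q,x)$.*

The proof is in Appendix A.1.

### 5.2 Easy Databases Have Few Answers

There can be $N^{\Omega(R)}$ databases within distance $R$ of a point. Among the easy ones, the exponent effectively falls by a factor $\rho$.

**Theorem 5.** *Let $f$ be a workload of degree at most $d$, let $x_0$ be any database, and let $H,R\ge0$. The set*
$$\{f(x):\ \Gamma_\rho(f,x)\le H,\ \|x-x_0\|_1\le R\}$$
*is covered by $(N+1)^{O(R/\rho)}$ balls in $\ell_\infty$ of radius $O(H\sqrt{\ln 2L}\,\ln2\rho)$.*

The proof (Appendix A.2) compares two easy databases through their common part, so it never joins a record found only in one with a record found only in the other. It rounds each difference to a few heavily weighted records. What remains is a polynomial of lower degree on the common part. That polynomial need not be easy on either original database, which is why the statement allows an arbitrary center.

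### 5.3 Signature Mechanism

Let $\rho\le n$, and for a threshold $H$ let
$$\mathcal G_H=\{z:|z|\le n,\ \Gamma_\rho(q,z)\le H\}.$$
This set contains $0$ and is closed under deleting records. Apply Lemma 4(b) through $z\wedge z'$, and apply Theorem 5. For $a=C_d\lambda^2H$ and some $1\le\kappa=O(\lambda)$, they give:

- **(P1)** $\|q(z)-q(z')\|_\infty\le a\|z-z'\|_1/\rho$ for all $z,z'\in\mathcal G_H$.
- **(P2)** The answers of the members of $\mathcal G_H$ within distance $R$ of any point are covered by $e^{\kappa R/\rho}$ balls of radius $a$.

Set $J=\lceil\log_22n\rceil$, $\theta=1/(768(J+1)^2)$ and $\Lambda=\ln(8L)+1/4$. Given a public estimate $y$ and $\eta>0$, each database $z$ defines a distribution on $\Omega=[L]\times\{\pm1\}$:
$$p_z(i,s)\propto\exp\big(\eta s(q_i(z)-y_i)\big).$$
It concentrates on the queries for which $y$ is most wrong.

**Lemma 6.** *If $2\eta a\le\theta$, then for each $j\ge1$ there is a map $\mathrm{sig}_j$ on $\mathcal G_H$ with at most $\exp(O(2^j\lambda^6))$ values and the following property. If $\mathrm{sig}_j(z)=\mathrm{sig}_j(z')$ and $\|z-z'\|_1\le2^{j+2}\rho$, then $\|p_z-p_{z'}\|_1\le1/(8(J+1))$.*

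These maps depend only on public information. Let $\mathcal H$ consist of $0$ and all nonzero values $\Gamma_\rho(q,z)$ with $|z|\le n$, each rounded up to an integer power of two.

**Algorithm 2: SIG**$(q,\rho,x)$

1. Scan $H\in\mathcal H$ in increasing order with the sparse vector algorithm, using scores $\operatorname{dist}(x,\mathcal G_H)$, threshold $\rho/2$, and budget $32\ln(8|\mathcal H|/\beta)/\rho$. Keep the selected $H$, or the largest if none is selected.
2. Set $y=q(0)$. If $H=0$, return $y$.
3. For $\eta=2^{k-J}\theta/(2a)$ with $k=0,\dots,J$, repeat the following $\lceil22\Lambda\rceil$ times:
   - Set $V_0=\mathcal G_H$.
   - For $j=1,\dots,J$, partition $V_{j-1}$ by $\mathrm{sig}_j$. Choose a nonempty part $V_j$ with the exponential mechanism, using the part's distance from $x$ as the score and budget $C_d\lambda^6/\rho$.
   - Take the first $\hat x\in V_J$ in a fixed order. Add $\operatorname{sign}(q_i(\hat x)-y_i)/(4\eta)$ to each $y_i$.
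4. Return $y$.

A longer signature is selected less precisely, so $V_j$ drifts away from $x$. The previous signature ensures that this drift hardly changes $p_z$.

**Theorem 7.** *SIG is $\varepsilon_\rho$-DP with $\varepsilon_\rho=O(\lambda^9/\rho)$. On every input $x$, its error is $O(\lambda^5)\,\Gamma_\rho(q,x)$ with probability at least $1-\beta/2$.*

**Corollary 8.** *For a power of two $\rho_0\le n$ and any $\varepsilon\le1/\rho_0$, there is an $\varepsilon$-DP mechanism whose error on every input $x$ is $O\big(\lambda^{9d+5}(\varepsilon\rho_0)^{-d}\big)\,\Gamma_{\rho_0}(q,x)$ with probability at least $1-\beta$.*

Appendix A.3 proves these three statements.

## 6 Privacy Analysis

Privacy does not depend on the database being easy. The accounting follows [1].

**Theorem 9.** *Let an analyst submit workloads adaptively to Algorithm 1. Every transcript has total charge $E\le B$, and its probabilities under neighboring databases differ by a factor of at most $e^E$.*

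*Proof.* Extend the transcript by all outputs of SIG and all test outcomes. Given the past, each step is DP with a parameter that does not depend on $x$. For SIG this is Theorem 7. For the test it holds because $s$ has sensitivity 1. Denials also depend only on the past, and they enforce $E\le B$. Multiply the conditional probability ratios, then sum over the extensions of the visible transcript. ∎

## 7 Optimality Study

The hardness measure is also a lower bound for competitors.

**Theorem 10.** *(a) If $\varepsilon\rho\le c_d$, then $\Gamma_\rho(q,x)=O(\lambda^2)\,\mathrm{opt}_\varepsilon(\mathrm{Rep}_\varepsilon(x))$.*

*(b) If $q$ is multilinear, $x\in\{0,1\}^N$ and $\varepsilon\le c_d$, then $\Gamma_1(q,x)=O(\lambda^{2+(d-1)(9d+7)})\,\mathrm{opt}_\varepsilon(\mathrm{Sub}(x))$.*

One might hope that Theorem 1 holds for arbitrary queries, or with a polylogarithmic ratio at every $\varepsilon$. Both extensions are false.

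**Theorem 11.** *(a) For infinitely many $n$, there is a workload of unrestricted degree with $N=n^2$ and $L=3n$ such that every $1$-DP mechanism has error at least $n/4$, with probability at least $1/2$, on some set $x$ of size $n$ for which $\mathrm{opt}_\varepsilon(\mathrm{Sub}(x))=O(1/\varepsilon)$ for all $\varepsilon\le 1$.*

*(b) For every large $L$, there are $L$ counting queries over two-table joins, with $\ln(nN)=L^{o(1)}$, and a privacy level $\varepsilon\in[1/n,c_2]$, with the following property. Every $\varepsilon$-DP mechanism has, on some set $x$ and with probability at least $1/2$, error at least*
$$L^{1/6-o(1)}\cdot\mathrm{opt}_{\varepsilon/\sqrt L}(\mathrm{Sub}(x)).$$

In (b), the gap persists although the competitor has a much smaller budget. The proofs are in Appendices A.4 and A.6.

## 8 Case Study

Consider a database without duplicates on which a join has $\mathrm{OUT}$ results, each record taking part in at most $\Delta$ of them. Both numbers refer to the actual database.

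**Corollary 12.** *At constant $\varepsilon$, one $\varepsilon$-DP mechanism answers any $L$ counting queries over the join with error $\lambda^{O(1)}\min\{\sqrt{\Delta\cdot\mathrm{OUT}},\ \Delta\sqrt L\}$, with probability at least $1-\beta$. If the queries count results whose ordered key lies in an interval, the same mechanism has error $\lambda^{O(1)}\Delta$.*

The first two bounds have the forms studied in [6, 7]. The last is polynomially smaller when $\Delta$ is small and the join and workload are large. The mechanism is told neither $\Delta$ nor which case applies. Appendix A.7 gives the proof.

## 9 Conclusions

For joins of constant size, knowing the records of a database in advance saves only a polylogarithmic factor, in the senses of Theorems 1–3. Three questions remain open here:

- Can the same guarantees be achieved in time polynomial in $n$, $N$ and $L$?
- Can an engine compete with the optimum for a whole adaptive session of joins?
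- What is the instance-optimal cost of iceberg and top-$k$ queries over joins, which can be cheaper than the underlying counts?

## A Theorems and Proofs

To *deal* a database $h$ into $k$ piles, sort its records by type and distribute them cyclically. Each pile has size at most $\lceil|h|/k\rceil$ and at most $\lceil h_j/k\rceil$ copies of $j$. Inside $T_r$, we write $h^{[k]}$ for $k$ arguments equal to $h$.

### A.1 Hardness (Lemma 4)

(a) We have $\mathcal N_\rho(w)\subseteq\mathcal N_\rho(x)$.

(b) Telescoping gives
$$T_r(x^{[r]})-T_r(w^{[r]})=\sum_{k=1}^rT_r(x-w,x^{[k-1]},w^{[r-k]}).$$
For $j\in\operatorname{supp}x$, the choice $u=\rho e_j$ is admissible. So every entry in column $j$ of $T_r(\cdot,x^{[k-1]},w^{[r-k]})$ is at most $\|T_r\|_{x,\rho}/\rho$ in absolute value. Sum over $j$, $k$ and $r$.

(c) Dealing a member of $\mathcal N_{k\rho}(x)$ into $k$ piles gives members of $\mathcal N_\rho(x)$. Entries bounded by $k\rho$ become bounded by $\rho$. Expanding all $r$ arguments proves the upper bound.

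For the lower bound, note that $\mathcal N_\rho(x)\subseteq\mathcal N_{k\rho}(x)$. Let $u$ and $W=T_r(\cdot,h^2,\dots,h^r)$ be admissible for $\rho$. Pack the coordinates of $ku$, in order, into bins of capacity $|x|+k\rho$, opening a new bin when a coordinate does not fit. Two consecutive bins together exceed the capacity, so at most $2k$ bins are used. Each bin is admissible for $k\rho$. By Fact B.1, $k\,\gamma_2(W\operatorname{diag}u)\le\sqrt{2k}\,\|T_r\|_{x,k\rho}$. ∎

### A.2 Covering (Theorem 5)

Let $\mu=C\sqrt{\ln2L}\,\ln2\rho$ for a large absolute constant $C$.

**Rounding one argument.** Let $h\le x$ and $W=T_r(\cdot,h^2,\dots,h^r)$, with all $h^s\in\mathcal N_\rho(x)$. We claim that some $z\in\mathcal N_\rho(x)\cap\rho\mathbb N^N$ satisfies
$$|z|\le|h|,\qquad\|W(z-h)\|_\infty\le\mu\|T_r\|_{x,\rho}.\tag{1}$$

Start with $z=h$ and take $b=1,2,4,\dots,\rho/2$ in turn. At step $b$, all entries of $z$ are multiples of $b$. Let $I$ be the set where $z_j/b$ is odd. Since $b\mathbf 1_I\le z$, this vector is an admissible $u$. Fact B.1 gives signs $\chi$ on $I$ with $\|bW\chi\|_\infty=O(\sqrt{\ln2L})\|T_r\|_{x,\rho}$.

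Negate $\chi$ if necessary so that its sum is at most zero, and replace $z$ by $z+b\chi$. The entries become nonnegative multiples of $2b$, and the size does not grow. The caps $\rho\lceil x_j/\rho\rceil$ are respected because they are multiples of $2b$. Summing the errors proves (1).

**Rounding a difference.** Suppose $\Gamma_\rho(f,x)\le H$ and $x=w+h$ with $w,h\ge0$. Writing $T_r$ for the tensors of $f$,
$$f(x)-f(w)=\sum_{r=1}^d\sum_{k=1}^r\binom rkT_r(h^{[k]},w^{[r-k]}).$$
In each term, replace the copies of $h$ one at a time using (1). This is allowed because the earlier replacements lie in $\mathcal N_\rho(x)$. We obtain a list $Z$ of at most $d^3$ vectors in $\rho\mathbb N^N$, each of size at most $|h|$, and a polynomial
$$g_Z(v)=\sum_{r=1}^d\sum_{k=1}^r\binom rkT_r(z^{r,k,1},\dots,z^{r,k,k},v^{[r-k]}).$$
It is determined by $f$ and $Z$, has degree at most $d-1$, and satisfies
$$\|f(x)-f(w)-g_Z(w)\|_\infty\le d2^d\mu H,\qquad\Gamma_\rho(g_Z,w)\le2^dH.\tag{2}$$
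The second bound holds because both $Z$ and $\mathcal N_\rho(w)$ lie in $\mathcal N_\rho(x)$.

**Induction on the degree.** We show that $(N+1)^{A_dR/\rho}$ balls of radius $D_d\mu H$ suffice, where $A_0=D_0=0$.

If the set is nonempty, fix one database $x'$ that contributes to it. For any other such $x$, let $w=x\wedge x'$. Both $x-w$ and $x'-w$ have size at most $2R$. Apply (2) to $(x,w)$ and to $(x',w)$, obtaining lists $Z$ and $Z'$. The polynomial $g=g_Z-g_{Z'}$ satisfies
$$\|f(x)-f(x')-g(w)\|_\infty\le d2^{d+1}\mu H,\qquad\Gamma_\rho(g,w)\le2^{d+1}H.$$

There are at most $(N+1)^{2R/\rho}$ vectors in $\rho\mathbb N^N$ of size at most $2R$. Hence there are at most $(N+1)^{4d^3R/\rho}$ possible polynomials $g$. For each, apply the induction hypothesis with center $x'$, distance $2R$ and threshold $2^{d+1}H$ to cover the possible values $g(w)$. Translating by $f(x')$ proves the claim with
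$$A_d=2A_{d-1}+4d^3,\qquad D_d=2^{d+1}(D_{d-1}+d).\qquad∎$$

### A.3 Signature Mechanism

**Proof of Lemma 6.** Let $R=2^{j+2}\rho$. Define functions on $\Omega$ by
$$t_{z,z'}=\frac{p_z-p_{z'}}{p_z+p_{z'}}=\tanh\frac{\ln p_z-\ln p_{z'}}2.$$
We have $\|\ln p_{z'}-\ln p_{z''}\|_\infty\le2\eta\|q(z')-q(z'')\|_\infty$. So if the answers of $z'$ and $z''$ lie in one ball of radius $a$, then $\|t_{z,z'}-t_{z,z''}\|_\infty\le2\eta a\le\theta$.

Fix $z$. By (P2), the functions $t_{z,z'}$ with $z'\in\mathcal G_H$ within distance $R$ are approximated to within $\theta$ by at most $e^{\kappa R/\rho}$ of them. Draw $m=\lceil2(\kappa R/\rho+1)/\theta^2\rceil$ independent samples from $p_z$. By Hoeffding's inequality, with probability at least $1-2/e>0$, each representative has sample mean within $\theta$ of its mean.

Let $\mathrm{sig}_j(z)\in\Omega^m$ be one such sample. It estimates the $p_z$-mean of every relevant $t_{z,z'}$ to within $3\theta$. The number of possible values is $(2L)^m=\exp(O(2^j\lambda^6))$.

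Suppose $z,z'$ are within distance $R$ and share a signature. Since $t_{z',z}=-t_{z,z'}$, one sample mean approximates the mean of $t_{z,z'}$ under both distributions. Therefore
$$\sum_\omega\frac{(p_z(\omega)-p_{z'}(\omega))^2}{p_z(\omega)+p_{z'}(\omega)}\le6\theta.$$
Cauchy–Schwarz gives $\|p_z-p_{z'}\|_1\le\sqrt{12\theta}=1/(8(J+1))$. ∎

**Proof of Theorem 7.**

*Privacy.* Let $t(z)$ be the largest absolute entry of $T_1,\dots,T_d$ with all record indices in $\operatorname{supp}z$. Then $t(z)\le\Gamma_\rho(q,z)\le d(2n)^dt(z)$. As $t(z)$ takes at most $dLN^d+1$ values, $\ln|\mathcal H|=O(\lambda)$.

Every score is a distance to a set determined by earlier outputs, and so has sensitivity 1. Step 1 costs $O(\lambda/\rho)$. Step 3 makes $O(\lambda^3)$ selections, each costing $O(\lambda^6/\rho)$. Composition gives the claim.

*Successful selections.* By Fact B.3, with probability at least $1-\beta/4$, the selected $H$ has $\operatorname{dist}(x,\mathcal G_H)\le\rho$ and no earlier threshold has distance zero. The latter implies $H\le2\Gamma_\rho(q,x)$. Choose $x_0\in\mathcal G_H$ within distance $\rho$ of $x$. Replacing it by $x_0\wedge x$, we may assume $x_0\le x$. By Lemma 4(b),
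$$\|q(x)-q(x_0)\|_\infty\le d\,\Gamma_\rho(q,x).\tag{3}$$
If $H=0$, then $q(x_0)=q(0)$ and we are done.

Otherwise, Fact B.2 and Lemma 6 show that, with probability at least $1-\beta/4$, every selection in Step 3 satisfies
$$\operatorname{dist}(x,V_j)\le\operatorname{dist}(x,V_{j-1})+2^{j-1}\rho.$$
Assume this event. Then $\operatorname{dist}(x,V_j)\le2^j\rho$.

*One iteration learns $p_{x_0}$.* For $j\ge1$, let $x_j\in V_j$ be nearest to $x$, and consider the chain $x_0,x_1,\dots,x_J,\hat x$.

- By (P1), $\|q(x_0)-q(x_1)\|_\infty\le3a$. So $|t_{x_0,x_1}|\le3\theta/2$ and $\|p_{x_0}-p_{x_1}\|_1\le3\theta$.
- For $1\le j<J$, both $x_j$ and $x_{j+1}$ lie in $V_j$, and they are within distance $3\cdot2^j\rho$.
- Both $x_J$ and $\hat x$ lie in $V_J$, and they are within distance $2n$.

By Lemma 6, each of the $J+1$ links changes the distribution by at most $1/(8(J+1))$. Hence
$$\|p_{\hat x}-p_{x_0}\|_1\le1/8.\tag{4}$$

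*The estimate converges.* Write $p=p_{x_0}$ and
$$\Phi=\ln\sum_{i,s}e^{\eta s(q_i(x_0)-y_i)},\qquad v_i=p(i,+)-p(i,-).$$
Since $\min_sp(i,s)\le e^{-\Phi}$, we have $\|v\|_1\ge1-2Le^{-\Phi}$.

Define $\hat v$ in the same way from $p_{\hat x}$. The update direction is $\sigma=\operatorname{sign}\hat v$, so (4) gives $\langle\sigma,v\rangle\ge\|v\|_1-1/4$. By Hoeffding's lemma, the update changes $\Phi$ by
$$\ln\mathbb E_{(i,s)\sim p}\,e^{-s\sigma_i/4}\le-\tfrac14\langle\sigma,v\rangle+\tfrac1{32}.$$
This is at most $-3/32$ when $\Phi\ge\ln8L$. The change is always at most $1/4$. So once $\Phi\le\Lambda$, it stays there until $\eta$ changes.

Suppose a phase begins with $\eta\|q(x_0)-y\|_\infty\le2\Lambda$. Then $\Phi\le3\Lambda$, and after $\lceil22\Lambda\rceil$ iterations $\eta\|q(x_0)-y\|_\infty\le\Phi\le\Lambda$. Doubling $\eta$ restores the starting condition. The condition holds for the first phase because $\|q(x_0)-q(0)\|_\infty\le an$ by (P1).

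The final distance from $q(x_0)$ is at most $2a\Lambda/\theta=O(\lambda^5H)$. Adding (3) completes the proof. ∎

**Proof of Corollary 8.** Choose a power of two $\rho\ge\rho_0$ of order $\lambda^9/\varepsilon$, large enough that $\varepsilon_\rho\le\varepsilon$. If $\rho\le n$, run SIG and apply Lemma 4(c). Otherwise output $q(0)$. Its error is at most $d(\rho/\rho_0)\Gamma_{\rho_0}(q,x)$ by Lemma 4(b). ∎

### A.4 Lower Bound (Theorem 10)

Call a mechanism *$\tau$-stable* if neighboring inputs give output distributions within total variation distance $\tau$. A competitor is $2\varepsilon$-stable. These distances add along paths of neighbors and over independent runs. The coordinatewise median of a constant number of runs reduces the failure probability to any fixed constant.

**Reconstruction.** Suppose a $\frac12$-stable algorithm on $\xi\in\{0,1\}^N$ estimates $A\xi$ with error $\alpha$ with probability $0.9$. We claim that $\gamma_2(A)=O(\lambda^2\alpha)$.

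Every nonempty $I\subseteq[N]$ has a vector $\chi\in\{-1,0,1\}^I$ with at least $|I|/10$ nonzero entries and $\|A\chi\|_\infty\le2\alpha$. If not, draw $\xi$ uniformly from $\{0,1\}^I$ and decode any vector in that cube consistent with the output. The expected fraction of wrong bits is at most $0.2$. But stability makes each bit wrong with probability at least $1/4$, a contradiction.

Repeating on the uncolored coordinates gives $\operatorname{herdisc}A=O(\alpha\ln2N)$. Fact B.1 proves the claim.

**Polarization.** For a polynomial $f$ of degree at most $r$ with order-$r$ tensor $T$,
$$r!\,T(b^1,\dots,b^r)=\sum_{S\subseteq[r]}(-1)^{r-|S|}f\Big(\sum_{s\in S}b^s\Big).\tag{5}$$
Also, $T_r(b^{[r]})$ is the coefficient of $t^r$ in $q(tb)$, and can be interpolated from $t=0,\dots,d$. Combining the two,
$$T_r(b^1,\dots,b^r)=\sum_{S\subseteq[r]}\sum_{t=0}^d\nu_{S,t}\;q\Big(t\sum_{s\in S}b^s\Big),\tag{6}$$
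where the coefficients depend only on $r$ and $d$.

**Proof of (a).** Take a competitor with error $\alpha$, and admissible $u,h^2,\dots,h^r$. Deal each of these vectors into $d^2$ piles. By the triangle inequality, it suffices to bound $\gamma_2$ of
$$A=T_r(\cdot,b^2,\dots,b^r)\operatorname{diag}(b^1),$$
where each $b^s$ is one pile.

A sum of at most $d^2$ piles is supported on $\operatorname{supp}x$, has entries at most $x_j+\rho+d^2$, and has size at most $|x|+\rho+d^2$. For small $c_d$, this sum and all its sub-databases lie in $\mathrm{Rep}_\varepsilon(x)$.

To estimate $A\xi$, replace $b^1$ by $\operatorname{diag}(b^1)\xi$ in (6), and evaluate each term with the competitor. A constant number of runs gives error $O(\alpha)$ with probability $0.9$. Flipping one bit of $\xi$ moves each input by at most $d\rho$ records, so the procedure is $O(\rho\varepsilon)$-stable. This is at most $1/2$ for small $c_d$, and reconstruction applies.

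**Proof of (b).** Formula (6) would duplicate records, so we remove one degree at a time. We prove by induction on $k$ that there is $\tau_k\in(0,1]$ with the following property. If a multilinear $f$ of degree at most $k$ has a $\tau_k$-stable mechanism on $\mathrm{Sub}(x)$ with error $\alpha$ with probability $2/3$, then
$$\Gamma_1(f,x)=O(\lambda^{2+(k-1)(9k+7)}\alpha).$$

Let $T$ be the order-$k$ tensor of $f$. For disjoint subsets $b^1,\dots,b^k$ of $x$, every input in (5) is a sub-database. As in (a), reconstruction gives $\gamma_2(T(\cdot,b^2,\dots,b^k)\operatorname{diag}b^1)=O(\lambda^2\alpha)$.

Now assign each record independently and uniformly to one of $P_1,\dots,P_k$. Entries of $T$ with a repeated index vanish, so for arbitrary subsets $u,h^2,\dots,h^k$ of $x$,
$$T(\cdot,h^2,\dots,h^k)\operatorname{diag}u=k^k\,\mathbb E\big[T(\cdot,h^2\cap P_2,\dots,h^k\cap P_k)\operatorname{diag}(u\cap P_1)\big].$$
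Thus $\|T\|_{x,1}=O(\lambda^2\alpha)$. This settles $k=1$.

For $k>1$, apply Corollary 8 to the workload $z\mapsto T(z^{[k]})$, with $\rho_0=1$ and budget $\tau_{k-1}/2$. By Lemma 4(a), its error is $O(\lambda^{9k+7}\alpha)$ with probability $0.9$ throughout $\mathrm{Sub}(x)$. Subtract its output from that of the given mechanism, amplified to success probability $0.9$. For small enough $\tau_k$, the result is a $\tau_{k-1}$-stable mechanism for $f(z)-T(z^{[k]})$ with error $O(\lambda^{9k+7}\alpha)$ with probability $0.8$. The induction hypothesis finishes the proof. ∎

### A.5 Main Guarantees (Theorems 1–3)

Theorem 1 follows from Corollary 8 with $\rho_0=1$ and Theorem 10(b). For the other two, let $\rho_0$ be the largest power of two not exceeding $c_d/\varepsilon$. Theorem 2 follows from Corollary 8 and Theorem 10(a).

**Proof of Theorem 3.** If $y$ has error above $\alpha$, then $s=0$, and $y$ is accepted with probability $e^{-\lambda}/2$. There are at most $2n$ rounds, which proves the first assertion.

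Now suppose the competitor exists. Theorem 10(a) gives $\Gamma_{\rho_0}(q,x)=O(\lambda^2\alpha)$.

We also need $q$ to vary slowly near $x$. If $b\ge0$ and $|b|\le d^2\rho_0$, then $x+b\in\mathrm{Add}_\varepsilon(x)$. The competitor's outputs on $x$ and $x+b$ are within total variation distance $2d^2c_d<1/3$. Some output is therefore accurate for both, and $\|q(x+b)-q(x)\|_\infty\le2\alpha$.

Apply (6) to $q(x+\cdot)-q(x)$ with $b^s=\rho_0e_{j_s}$. Every entry of the order-$r$ tensor of this polynomial is $O(\alpha/\rho_0^r)$. Hence
$$\|q(x+h)-q(x)\|_\infty=O(\alpha\|h\|_1/\rho_0)\quad\text{whenever }\|h\|_1\le\rho_0.\tag{7}$$

Let $k$ be a sufficiently large power of two of order $\lambda^{14}$, and put $\rho=\rho_0/k$. The assumption $C_d\lambda^{23}\varepsilon\le B\le1$ ensures $\rho\ge1$. By Lemma 4(c) and Theorem 7, the error of SIG at this $\rho$ is $O(\lambda^7\alpha/\sqrt k)\le\alpha/2$ with probability at least $1-\beta/2$.

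By (7), $q$ moves by at most $\alpha/2$ within distance $2\rho$ of $x$. So $s=2\rho$, and the test accepts except with probability $e^{-\lambda}/2\le\beta/2$. The charges through this round form a geometric series with sum $O(\lambda^9/\rho)=O(\lambda^{23}\varepsilon)$, which the budget covers. ∎

### A.6 Limits (Theorem 11)

We use the packing argument of [11]. Suppose $K$ databases of size $n$ have answers pairwise at least $2\alpha$ apart. If an $\varepsilon$-DP mechanism has error below $\alpha$ with probability at least $1/2$ on each, then comparison with the empty database gives $Ke^{-\varepsilon n}/2\le1$.

**Proof of (a).** Let $n\ge67$ be prime and take the universe $\mathbb F_n^2$. Choose $2^{3n}$ graphs $c$ of polynomials of degree below $n/2$. Any two share fewer than $n/2$ points. Give them distinct labels $\sigma(c)\in\{0,1\}^{3n}$, and define
$$q(z)=\sum_c\sigma(c)\max\{0,\ |c\cap\operatorname{supp}z|-n/2\}.$$
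On $\mathrm{Sub}(c)$ only one term survives, so a noisy count of $|z|$ gives error $O(1/\varepsilon)$. The answers $q(c)$ are $n/2$ apart and $2^{3n}e^{-n}/2>1$, so packing applies.

**Proof of (b).** Take the scheme of Fact B.4, padding $k$ so that $M=6^k\ge L^2$. Each of two tables has records $(z,a)$, where $z\in\mathbb Z_6^k$ and $a$ is a possible server reply. Query $i$ counts the pairs $(z,a)$, $(z+v_i,a')$, one from each table, on which the decoder for bit $i$ outputs 1.

For $\sigma\in\{0,1\}^L$, let $x^\sigma$ hold the graph of $F_\sigma$ in both tables. Then $n=2M$, $\ln(nN)=O(k)=L^{o(1)}$, and $q(x^\sigma)=M\sigma$. Put $\varepsilon=L/(8M)$. Since $2^Le^{-L/4}/2>1$, every $\varepsilon$-DP mechanism has error at least $M/2$, with probability at least $1/2$, on some $x^\sigma$.

We now build a competitor that knows $\sigma$. A sub-database of $x^\sigma$ is a pair of functions $u,w:\mathbb Z_6^k\to\{0,1\}$. In terms of the characters $\psi$ of this group, its answers are
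$$q_i=\sigma_i\sum_zu(z)w(z+v_i)=M\sigma_i\sum_\psi\overline{\hat u(\psi)}\,\hat w(\psi)\,\psi(v_i).$$
Parseval and Cauchy–Schwarz give $\sum_\psi|\hat u(\psi)||\hat w(\psi)|\le1$. So $q/M$ lies in the convex hull of the $4M$ vectors $\pm2(\sigma_i\operatorname{Re}\psi(v_i))_i$ and $\pm2(\sigma_i\operatorname{Im}\psi(v_i))_i$.

By sampling and Hoeffding's inequality, every point of this hull is within $\zeta$ in $\ell_\infty$ of an average of $O(\zeta^{-2}\ln L)$ of these vectors. Scale these averages by $M$ and select one with the exponential mechanism, using its error as the score and budget $\varepsilon/\sqrt L$. The score has sensitivity 1 on $\mathrm{Sub}(x^\sigma)$. With probability $2/3$, the error is at most
$$\zeta M+O\Big(\frac{Mk\ln L}{\zeta^2\sqrt L}\Big).$$
For $\zeta=L^{-1/6}$, this is $ML^{-1/6+o(1)}$. ∎

### A.7 Join Counts (Corollary 12)

Write the workload in multilinear form. Let $\Delta_j\le\Delta$ be the number of join results in $x$ that involve record $j$. In each matrix defining $\Gamma_1(q,x)$, the entries of column $j$ lie in $[0,\Delta_j]$. Columns therefore have norm at most $\Delta\sqrt L$. Rows have norm at most $(\sum_j\Delta_j^2)^{1/2}\le\sqrt{d\Delta\cdot\mathrm{OUT}}$. Each quantity bounds $\gamma_2$.

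For interval queries, column $j$ is a combination, with total weight at most $\Delta$, of columns of the interval incidence matrix. The endpoints cut the keys into $O(L)$ classes, so the dyadic factorization gives that matrix $\gamma_2=O(\ln2L)$. Thus $\Gamma_1=O(\Delta\ln2L)$. Apply Corollary 8 with $\rho_0=1$. ∎

## B Known Theorems

**Fact B.1 [3].** For a real matrix $A$ with $L$ rows, let $\operatorname{herdisc}A=\max_I\min_{\chi\in\{\pm1\}^I}\|A_I\chi\|_\infty$, where $I$ ranges over sets of columns. Then $\operatorname{herdisc}A=O(\sqrt{\ln2L})\,\gamma_2(A)$ and $\gamma_2(A)=O(\ln2L)\operatorname{herdisc}A$. Moreover, $\gamma_2([A\ A'])^2\le\gamma_2(A)^2+\gamma_2(A')^2$.

**Fact B.2 (exponential mechanism of McSherry and Talwar; see [8]).** Given $K$ scores of sensitivity 1, an $\varepsilon$-DP algorithm selects one that, with probability at least $1-\beta$, exceeds the minimum by at most $(2/\varepsilon)\ln(K/\beta)$.

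**Fact B.3 (sparse vector [8]).** Given a sequence of $K$ scores of sensitivity 1 and a threshold $t$, an $\varepsilon$-DP algorithm scans the scores and stops at no more than one. Put $D=(8/\varepsilon)\ln(2K/\beta)$. With probability at least $1-\beta$, every score it passes is at least $t-D$, and a score at which it stops is at most $t+D$.

**Fact B.4 (the two-server scheme of Dvir and Gopi [9]).** For every $L$, there are $k=L^{o(1)}$, vectors $v_1,\dots,v_L\in\mathbb Z_6^k$, reply functions $F_\sigma:\mathbb Z_6^k\to\{0,1\}^{O(k)}$ for $\sigma\in\{0,1\}^L$, and a decoder that recovers $\sigma_i$ from $(i,z,F_\sigma(z),F_\sigma(z+v_i))$ for all $\sigma$, $i$ and $z$.

## C Related Work

**Accuracy constraints in DP.** Ligett et al. [10] introduced ex-post privacy and searched over the privacy levels of a given mechanism. APEx [1] chooses among several mechanisms and accounts for their realized losses. Algorithm 1 uses the same pattern of increasing attempts, with the distance test of propose-test-release [23]. Theorem 3 compares its cost with that of every mechanism.

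**Workload-optimal mechanisms.** The geometric approach to linear workloads began with [11] and was connected to discrepancy and $\gamma_2$ in [2, 3, 19]. Recent work treats online and adaptive linear queries [12, 13] and the optimal worst-case rate under pure privacy [14]. These guarantees do not adapt to which records are present.

**Joins and instance optimality.** The closest results are those for a single query [4, 5, 16] and the multi-query bounds of [6, 7]. Benchmarks based on deleting records appear in [5, 16, 17], and distance scores in [15, 16]. Several of those benchmarks delete only a few records, whereas ours ranges over all sub-databases, as reconstruction lower bounds for large workloads do. The mechanisms of [5, 7] are efficient and cover foreign-key privacy, so ours does not subsume them.

**Techniques.** Bit-by-bit rounding with low-discrepancy colorings is from [18]. Our reconstruction step follows [19], and linear attacks on nonlinear statistics appear in [20]. Weighting queries by their current error is the idea of private boosting [21]. Private learning from locally small covers appears in [22], and the tests in Lemma 6 are of the classical Le Cam–Birgé type.
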